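# A Short Proof of the Regret and Violation Bounds for Neural Constrained Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Neural-PD, due to Wang, Bian, Liu and Shao, selects subsets of arms under an anytime cumulative constraint while two neural networks learn the rewards and costs. Its analysis combines neural confidence bounds with an exponential-moment bound on a virtual queue. We give a short proof of both of its main theorems, for the same algorithm and parameter schedules and with the published numerical coefficients. For the queue, we cut each sample path at the last round in which the queue is short and finish with Kingman's second-moment argument. For the networks, one contraction inequality reduces training to ridge regression. Beyond textbook probability and linear algebra, we import only two standard properties of a randomly initialized wide network. The proof also gives more. The violation vanishes after order $\delta^{-2}$ rounds instead of $\delta^{-4}$, where $\delta$ is Slater's constant, and the neural tangent kernel matrix may be singular.**

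## I. Introduction

A crowdsourcing platform assigns each task to several workers. It learns their quality and energy use only by employing them, and it must keep the accumulated energy within budget at all times. Wang et al. [1] model such problems as *neural constrained combinatorial bandits*. Their algorithm, Neural-PD, estimates rewards and costs with two networks and prices the cost with a virtual queue.

Their two main theorems concern $M$ selected arms per round, horizon $T$, effective dimension $\tilde d$ and Slater's constant $\delta$. The regret up to round $\tau$ is $\widetilde O(M^3\tilde d^2/\delta^3+M^{5/2}\tilde d\sqrt\tau/\delta)$. The constraint violation is zero after $O(M^3\tilde d^2\log^2T/\delta^4)$ rounds.

Two difficulties lengthen the analysis. First, the queue drifts downward only above a moving threshold, after a burn-in period, and when the estimates are valid. Second, the networks are only approximately linear, and the features in their confidence bonuses change with training. We ask: *how little machinery do the two theorems need?* Our contributions are as follows.

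- **Queue Analysis.** One pathwise inequality, (7) below, drives both theorems. The violation bound needs no exponential moment of the queue and no burn-in phase.
- **Network Analysis.** We compare the trained network directly with ridge regression. Every linearization error is smaller than the confidence width, so it is absorbed where it arises. No interpolating parameter or confidence set for the weights is constructed.
- **Guarantees.** We recover both published inequalities in Corollary 1, improve the violation bound, and remove the smallest kernel eigenvalue from the width requirement.

**Main Notations.** We write $[k]=\{1,\dots,k\}$, $[x]^+=\max\{x,0\}$ and $\|v\|_Z=\sqrt{v^\top Zv}$. An unmarked norm is Euclidean or spectral, and $\preceq$ is the positive semidefinite order.

## II. Related Works

Table I summarizes the comparison. The technical report with the full proofs of [1] was not available to us. We therefore compare with the outlines in [1] and with the closest analyses [2]–[4].

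**TABLE I. Steps in the earlier analyses and in this paper.**

| Task | Earlier analyses | This paper |
|---|---|---|
| Bound the queue | Exponential-moment drift lemma [1], [2], applied after a burn-in [2] | Last short-queue round, then one second moment |
| Cost errors in the regret | Mismatch term and doubling trick [1] | Removed pathwise by (7) |
| Confidence bound | Interpolating parameter and ellipsoid for the weights [3] | Contraction to ridge regression, then bias plus noise |
| Linearization errors | Carried to the end [3], or added to the scores [4] | Absorbed into the width |

**Bandits with Cumulative Constraints.** The closest predecessor of [1] is Liu et al. [2], who observe costs before acting and bound the queue by exponential moments in the manner of Hajek [5]. Our regret calculation keeps their mixture of two policies and the drift-plus-penalty method [6]. Other algorithms have their own analyses: Zhou and Ji [7] project the multiplier onto a bounded interval, while [8], [9] use regression oracles and randomized exploration. Those results do not cover Neural-PD. Our queue argument combines three classical ideas: Lindley's recursion [10], Kingman's bound [11], and Hoeffding's comparison of a convex function with its chord [12].

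**Neural Bandits.** Comparing gradient descent with ridge regression on the initial gradients goes back, in bandits, to NeuralUCB [3]. Hwang et al. [4] extend it to subsets of arms, using a score offset and a regularizer that grows with $M$. We need neither. We reuse, with proofs, the method of mixtures [13], the bias–noise decomposition of kernel regression (see [14]), and the observation of Takemura et al. [15] that capped estimates make wide confidence intervals cheap.

## III. System Model & Problem Formulation

**Contexts and Selection.** There are $N$ arms. Let $\mathcal F_{t-1}$ be the history before round $t\in[T]$, including the initial network weights. The agent observes a context $c(t)$, drawn from a fixed law independently of $\mathcal F_{t-1}$, and a budget $B(t)\in[0,b_{\max}]$ with $\mathbb E[B(t)\mid\mathcal F_{t-1}]=b$. It then selects a set $S(t)\subseteq[N]$ of size $M$.

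**Rewards and Costs.** For each $j\in S(t)$, the agent observes the unknown means $r(c(t),j),u(c(t),j)\in[0,1]$ plus noise. Given $\mathcal F_{t-1},c(t),B(t),S(t)$, the vector $\xi$ of the $M$ reward noises satisfies $\mathbb E e^{\langle v,\xi\rangle}\le e^{\nu^2\|v\|^2/2}$ for all $v$, where $1\le\nu\le\sqrt M$. The same holds for the costs. Independent 1-sub-Gaussian noises have $\nu=1$. By Hölder's inequality, $\nu=\sqrt M$ covers any dependence among them, including one noise shared by all arms.

**Baseline Problem.** A policy $q$ maps each context to a distribution on $M$-subsets. Put
$$r_t^q=\sum_Sq(c(t),S)\sum_{j\in S}r(c(t),j),\qquad r_t=\sum_{j\in S(t)}r(c(t),j),$$
and define $u_t^q,u_t$ likewise. Let $q^*$ maximize $\mathbb E r_t^q$ subject to $\mathbb Eu_t^q\le b$, and let $r^*$ be its value.

## IV. Algorithm Design

We recall Neural-PD from [1]. Following the convention of [3], each pair $(c,j)$ is encoded as a unit vector $x(c,j)$ whose two halves are equal.

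**Definition 1 (Network).** The network has depth $L\ge2$, width $m$ and weights $\theta=(\mathbf W^1,\dots,\mathbf W^L)$:
$$f(x|\theta)=\sqrt m\,\mathbf W^L\,\mathrm{ReLU}(\mathbf W^{L-1}\cdots\mathrm{ReLU}(\mathbf W^1x)).$$
In the initial weights $\theta_0$, each hidden layer is $\mathrm{diag}(\mathbf W,\mathbf W)$, where $\mathbf W$ has independent $\mathcal N(0,4/m)$ entries. The last layer is $(\mathbf w^\top,-\mathbf w^\top)$, where $\mathbf w$ has independent $\mathcal N(0,2/m)$ entries. By symmetry, $f(x|\theta_0)=0$ on all encoded inputs. Gradients are those computed by backpropagation.

**Definition 2 (Training).** Given the data $(x_k,Y_k)$ collected so far, take $J$ gradient steps of size $\eta$ from $\theta_0$ on
$$\tfrac12\sum_k\big(f(x_k|\theta)-Y_k\big)^2+\tfrac{m\lambda}2\|\theta-\theta_0\|^2 .$$

**Algorithm 1 (Neural-PD).** Initialize a reward network $f_r$ and a cost network $f_u$. Set $\Sigma_r=\Sigma_u=\lambda I$ and $Q(1)=0$. In round $t$:

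1. *Primal update.* Let $g_{r,j},g_{u,j}$ be the current weight gradients at $x(c(t),j)$. Compute the following estimates and clip them to $[0,1]$:
$$\widehat R_{t,j}=f_r(x(c(t),j))+\tfrac{\gamma}{\sqrt m}\|g_{r,j}\|_{\Sigma_r^{-1}},\qquad \widehat U_{t,j}=f_u(x(c(t),j))-\tfrac{\gamma}{\sqrt m}\|g_{u,j}\|_{\Sigma_u^{-1}}.$$
2. *MaxWeight.* Choose an $M$-subset $S(t)$ that maximizes $\sum_{j\in S}(V_t\widehat R_{t,j}-Q(t)\widehat U_{t,j})$. Let $\hat r_t,\hat u_t$ be the sums of the two estimates over $S(t)$.
3. *Dual update.* Set
$$Q(t+1)=[Q(t)+y_t]^+,\qquad y_t=\hat u_t-B(t)+\epsilon_t.\tag{1}$$
4. *Statistics update.* Add $\frac1m\sum_{j\in S(t)}g_{r,j}g_{r,j}^\top$ to $\Sigma_r$, update $\Sigma_u$ likewise, and retrain both networks.

## V. Theoretical Analysis

**Definition 3 (Regret and Violation).** For $\tau\in[T]$,
$$\mathcal R(\tau)=\tau r^*-\mathbb E\sum_{t\le\tau}r_t,\qquad \mathcal V(\tau)=\Big[\mathbb E\sum_{t\le\tau}(u_t-B(t))\Big]^+.$$

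**Assumption 1 (Slater's Condition).** Some policy $q^0$ satisfies $\mathbb Eu_t^{q^0}\le b-\delta$, where $\delta\in(0,1]$.

**Definition 4 (Neural Tangent Kernel Matrix [3]).** List the $n=TN$ inputs $x(c(t),j)$ as $x_1,\dots,x_n$. Let $K^1=\widetilde H^1=[\langle x_i,x_k\rangle]_{i,k}$. With $v\sim\mathcal N(0,K^l)$, set
$$K^{l+1}_{ik}=2\,\mathbb E\big([v_i]^+[v_k]^+\big),\qquad \widetilde H^{l+1}_{ik}=2\widetilde H^l_{ik}\,\mathbb P(v_i>0,v_k>0)+K^{l+1}_{ik}.$$
The matrix $H=(\widetilde H^L+K^L)/2$ is positive semidefinite, with diagonal entries $(L+1)/2$.

**Assumption 2 (Effective Dimension and Norm).** Let $\mathbf r,\mathbf u\in\mathbb R^n$ list the means at these inputs. The numbers $\tilde d$ and $\kappa$ satisfy, with probability at least $1-1/(14T)$,
$$\log\det(I+H/\lambda)\le\tilde d\log(1+n/\lambda),\qquad \mathbf r\mathbf r^\top\preceq\kappa^2H,\qquad \mathbf u\mathbf u^\top\preceq\kappa^2H.$$

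For invertible $H$, the last two conditions say that $\mathbf r^\top H^{-1}\mathbf r$ and $\mathbf u^\top H^{-1}\mathbf u$ are at most $\kappa^2$. Thus the assumption names deterministic bounds for three random quantities that [1] treats as numbers. Note that $\tilde d\ge1$, because $\det(I+H/\lambda)\ge1+\operatorname{tr}H/\lambda$.

**Parameter Setup.** Define
$$\Gamma=2\tilde d\log(1+n/\lambda)+2\log(14T)+1,\qquad\beta=1+\kappa\sqrt{2\lambda}+\nu\sqrt\Gamma.\tag{2}$$
All results below are under Assumptions 1 and 2, with
$$\lambda\ge1,\qquad m\ge\mathrm{poly}(T,N,L),\qquad 0<\eta\le\frac1{2mMTL+m\lambda},\qquad J\ge\frac{4\log(6nL)}{\eta m\lambda},\tag{3}$$
$$\gamma\ge2\beta,\qquad A\ge5\gamma\sqrt{M\Gamma},\qquad\epsilon_t=\frac{2A}{\sqrt t},\qquad V_t=\frac{A\delta\sqrt t}{2M}.\tag{4}$$
In particular $A\ge10\sqrt M\,\Gamma\ge10\sqrt M$. Also, for any $k$ distinct rounds and any $x>0$,
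$$\sum\epsilon_t\le4A\sqrt k\le xk+4A^2/x.\tag{5}$$

### A. Main Theorems

The networks enter only through the following lemma, which we prove in Section V-C.

**Lemma 1 (Estimation).** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le1/(2T)$ on which $\widehat R_{t,j}\ge r(c(t),j)$ and $\widehat U_{t,j}\le u(c(t),j)$ for all $t,j$. Moreover, for every $\tau\in[T]$,*
$$\max\Big\{\mathbb E\sum_{t\le\tau}(\hat r_t-r_t),\ \mathbb E\sum_{t\le\tau}(u_t-\hat u_t)\Big\}\le A\sqrt\tau+A\sqrt M.\tag{6}$$

Put $\zeta_t=Q(t)/V_t$. On $\mathcal E$, MaxWeight selection gives
$$\hat r_t-\zeta_t\hat u_t\ \ge\ r_t^q-\zeta_tu_t^q\qquad\text{for every policy }q\text{ and every }t.\tag{7}$$
We use (7) path by path and never condition on $\mathcal E$.

**Theorem 1 (Regret Bound).** *For every $\tau\in[T]$,*
$$\mathcal R(\tau)\le\frac{48M^2A^2}{\delta^3}+\frac{22MA+4M^2}\delta+\frac M\delta\Big(4A+\frac{5M^2+4b_{\max}^2}A\Big)\sqrt\tau+A\sqrt\tau+M.$$

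*Proof.* By (1) and (5), $Q(t)\le Mt+4A\sqrt t$. Hence
$$\zeta_t\le\bar\zeta_t:=\frac{2M^2\sqrt t}{A\delta}+\frac{8M}\delta .$$
Off $\mathcal E$, inequality (7) therefore fails by at most $M(1+\bar\zeta_t)$.

In round $t$, apply (7) to the policy $q$ that follows $q^0$ with probability $\min\{1,\epsilon_t/\delta\}$ and $q^*$ otherwise. This policy satisfies
$$\mathbb Er_t^q\ge r^*-M\epsilon_t/\delta,\qquad\mathbb E[u_t^q-B(t)+\epsilon_t\mid\mathcal F_{t-1}]\le[\epsilon_t-\delta]^+.$$
Since $u_t^q-\hat u_t=(u_t^q-B(t)+\epsilon_t)-y_t$ and $\zeta_t$ is $\mathcal F_{t-1}$-measurable,
$$r^*-\mathbb E\hat r_t\le\frac{M\epsilon_t}\delta+\bar\zeta_t[\epsilon_t-\delta]^++\frac{M(1+\bar\zeta_t)}{2T}-\mathbb E[\zeta_ty_t].$$
We sum the four terms over $t\le\tau$.

1. The first contributes at most $4MA\sqrt\tau/\delta$.
2. If $\epsilon_t>\delta$, then $\sqrt t<2A/\delta$ and $\bar\zeta_t\le12M^2/\delta^2$. By (5) with $x=\delta$, we have $\sum_t[\epsilon_t-\delta]^+\le4A^2/\delta$. So the second contributes at most $48M^2A^2/\delta^3$.
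3. The third contributes at most $M/2+4M^2/\delta+M^3\sqrt\tau/(A\delta)$.
4. Squaring (1) gives $-2Q(t)y_t\le y_t^2+Q(t)^2-Q(t+1)^2$. As $V_t$ increases and $Q(1)=0$, we have $\sum_{t\le\tau}(Q(t)^2-Q(t+1)^2)/V_t\le0$. Therefore
$$-\sum_{t\le\tau}\zeta_ty_t\le\sum_{t\le\tau}\frac{M^2+b_{\max}^2+\epsilon_t^2}{V_t}\le\frac{4M(M^2+b_{\max}^2)\sqrt\tau}{A\delta}+\frac{21MA}\delta,$$
where we used $8\sum_{t\ge1}t^{-3/2}<21$.

Adding (6) and using $A\sqrt M\le MA/\delta$ completes the proof. ∎

For the violation we use Kingman's bound [11], in a form that allows dependent increments. Let $\Psi(d_1,\dots,d_\tau)=\max_{0\le s\le\tau}\sum_{t=s+1}^\tau d_t$.

**Lemma 2 (Largest Final Sum).** *If $D_t\in[-K,K]$ is adapted and $\mathbb E[D_t\mid\mathcal F_{t-1}]\le-\mu<0$, then $\mathbb E\Psi(D_1,\dots,D_\tau)\le K^2/(2\mu)$.*

*Proof.* Let $z_1,z_2,\dots\in\{-K,K\}$ be i.i.d. with mean $-\mu$, independent of everything else. In each coordinate, $\Psi$ is convex and nondecreasing. It thus lies below its chord over $[-K,K]$, and the chord is nondecreasing. Replace $D_t$ by $z_t$ for $t=\tau,\dots,1$ in turn, conditioning on $\mathcal F_{t-1}$ and $z_{t+1},\dots,z_\tau$. No replacement decreases $\mathbb E\Psi$.

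Now put $\Psi_t=\Psi(z_1,\dots,z_t)\ge0$, so that $\Psi_{\tau+1}=[\Psi_\tau+z_{\tau+1}]^+$. Also $\Psi_{\tau+1}\ge\Psi(z_2,\dots,z_{\tau+1})$, which has the law of $\Psi_\tau$. Hence
$$\mathbb E\Psi_\tau^2\le\mathbb E\Psi_{\tau+1}^2\le\mathbb E\Psi_\tau^2-2\mu\,\mathbb E\Psi_\tau+K^2,$$
which gives $\mathbb E\Psi_\tau\le K^2/(2\mu)$. ∎

**Theorem 2 (Zero Constraint Violation).** *For every $\tau\in[T]$,*
$$\mathcal V(\tau)\le\Big[\frac{9A^2+8M^2+2b_{\max}^2}\delta-A\sqrt\tau\Big]^+.$$

*Proof.* Let $s\in[\tau]$ be the last round with $Q(s)\le2A\sqrt\tau$. It exists because $Q(1)=0$. By (1),
$$\sum_{t<s}y_t\le Q(s)\le2A\sqrt\tau,\qquad y_s\le M+\epsilon_s.$$
For $s<t\le\tau$ we have $\zeta_t>4M/\delta$. So (7) with $q=q^0$, together with $\hat u_t\le M$ off $\mathcal E$, gives
$$\hat u_t\le u_t^{q^0}+\delta/4+M\mathbf 1_{\mathcal E^c}.$$
By (5) with $x=\delta/2$, we also have $\sum_{t=s}^\tau\epsilon_t\le\frac\delta2(\tau-s)+\frac12+8A^2/\delta$. Put $D_t=u_t^{q^0}-B(t)+3\delta/4$. Adding these bounds gives, on every path,
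$$\sum_{t\le\tau}y_t\le2A\sqrt\tau+M+\frac12+\frac{8A^2}\delta+\Psi(D_1,\dots,D_\tau)+M\tau\mathbf 1_{\mathcal E^c}.$$
Lemma 2 applies with $\mu=\delta/4$ and $K=\max\{2M,b_{\max}\}$. Therefore
$$\mathbb E\sum_{t\le\tau}y_t\le2A\sqrt\tau+2M+\frac{8A^2+8M^2+2b_{\max}^2}\delta.$$
Finally, $u_t-B(t)=y_t-\epsilon_t+(u_t-\hat u_t)$ and $\sum_{t\le\tau}\epsilon_t\ge4A(\sqrt\tau-1)$. With (6), the coefficient of $A\sqrt\tau$ becomes $2-4+1=-1$. The leftover terms $2M+4A+A\sqrt M$ total at most $A^2\le A^2/\delta$, because $A\ge10\sqrt M$. ∎

### B. Corollary on the Published Bounds

**Corollary 1 (Theorems 1 and 2 of [1]).** *Let $\ell=\log(1+T)$. Take any $C_1\ge5\gamma\sqrt\Gamma/(\tilde d\ell)$, put $C_2=C_1$, and set*
$$\epsilon_t=\frac{2C_1\tilde d\sqrt M\,\ell}{\sqrt t},\qquad V_t=\frac{C_1\tilde d\,\delta\sqrt t\,\ell}{2\sqrt M}.$$
*Then, for every $\tau\in[T]$,*
$$\begin{aligned}\mathcal R(\tau)\le{}&\frac{4(1+6C_1+12C_1^2)M^3\tilde d^2\ell^2}{\delta^3}+\frac{2\sqrt M\big(4C_1^{-1}M^2+2C_1M\tilde d+2C_1^{-1}b_{\max}^2\big)\ell\sqrt\tau}\delta\\&+C_2\sqrt M\tilde d\ell\sqrt\tau+2M,\end{aligned}$$
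$$\mathcal V(\tau)\le\Big[\frac{32C_1^2M^2\tilde d^2\ell^2}{\delta^2}+\frac{48M^2}\delta\log\frac{16M}\delta+\frac{14M^2+4b_{\max}^2}\delta+C_1\sqrt M\tilde d\ell\,(4-\sqrt\tau)\Big]^+.$$

*Proof.* For $T=1$ both left sides are at most $M$, and the claim is trivial. For $T\ge2$ we have $\tilde d,\ell\ge1$. Take $A=C_1\sqrt M\tilde d\ell$ and compare terms. The quantities $48M^2A^2$, $22MA$ and $4M^2$ are at most $48C_1^2$, $24C_1$ and $4$ times $M^3\tilde d^2\ell^2$, respectively. Moreover $M/A\le\sqrt M\ell/C_1$ and $9A^2\le32C_1^2M^2\tilde d^2\ell^2$. ∎

**Remark 1 (Condition Interpretation).** The statements in [1] leave the scaling factor $\gamma$, the number of steps $J$, the constant in the step size, and $C_1,C_2$ unspecified. Conditions (3) and (4) supply them. Our step size includes $\eta=c/(mTL+m\lambda)$ for every $0<c\le1/(2M)$. The factor $M$ reflects the $MT$ terms of the loss, as in [4]. Our conditions on $\lambda$ and $m$ drop the dependence on $H^{-1}$ and on the smallest eigenvalue of $H$. This matters because $H$ is singular whenever a context repeats.

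**Remark 2 (The Constant $C_1$).** With $\gamma=2\beta$, an absolute constant $C_1$ suffices when $\nu=O(1)$, $N\le\mathrm{poly}(T)$ and $\lambda\kappa^2=O(\tilde d\ell)$. In general it depends on $\nu$, $\kappa\sqrt\lambda$ and $\log(1+n/\lambda)/\ell$, as the bound of [3] does.

Some such dependence is necessary. Take $M=1$, $N=2$, zero costs, $B(t)=\delta=1$ and $\lambda=2T$, so that $\tilde d=L+1$ is admissible. Let the context be uniform on $T^3$ points. At each point, a fair coin decides which arm has mean reward 1 and which has 0. Every algorithm loses $1/2$ on average at each new context, so its regret is at least $T/4$ for some outcome of the coins. This rules out constants $C_1,C_2$ valid for all instances. Likewise, the bounds are sublinear only when $\tilde d$ and $\kappa$ grow slowly enough; see [18].

**Remark 3 (Dependence on Slater's Constant).** Treat $C_1$ as a constant and let $b_{\max}=O(M)$. Theorem 2 gives violation $O((M\tilde d^2\ell^2+M^2)/\delta)$ in all rounds, and zero violation after $O((M\tilde d^2\ell^2+M^3)/\delta^2)$ rounds. The corresponding orders in [1] are $M^2\tilde d^2\ell^2/\delta^2$ and $M^3\tilde d^2\ell^2/\delta^4$.

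### C. Proof of the Estimation Lemma

Rescale the weights by $w=\sqrt m(\theta-\theta_0)$, and put
$$f_i(w)=f(x_i\,|\,\theta_0+w/\sqrt m),\qquad\phi_i=\nabla f_i(0),\qquad G=[\langle\phi_i,\phi_k\rangle]_{i,k\le n}.$$
We import the following two properties, on which the earlier analyses also rest. They concern only the random initialization, and involve no labels, training or arm selection.

**Fact 1 (Wide Networks).** *Fix encoded inputs $x_1,\dots,x_n$, a radius $P\ge1$, and $\omega,p\in(0,1)$. If $m\ge\mathrm{poly}(n,L,P,1/\omega,\log(1/p))$, then with probability at least $1-p$:*

*(a) $H-\omega I\preceq G\preceq2H+\omega I$;*

*(b) $\|\nabla f_i(w)-\phi_i\|\le\omega$ for all $i$ and all $\|w\|\le P$.*

These come from [16, Theorem 3.1] and [17, Theorem 5], and are stated for this network in [3, Lemmas B.1, B.5 and B.6]. There, (a) has the form $\|G-H\|_F\le\omega$, and the left side of (b) is $O(P^{1/3}L^{7/2}m^{-1/6}\sqrt{\log m})$. We use the weaker form (a) because counting the zero blocks of $\theta_0$ as trainable weights doubles the hidden layers' share of $G$.

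Along a segment, $f_i$ is continuous and piecewise polynomial. Since $f_i(0)=0$, integrating (b) gives
$$|f_i(w)-\langle\phi_i,w\rangle|\le\omega\|w\|\qquad\text{for }\|w\|\le P.\tag{8}$$
We take $P=6nL$, $\omega=P^{-4}$ and $p=1/(14T)$. This fixes the polynomial in (3). We treat the reward network; the cost network is symmetric.

**Step 1: The event $\mathcal E$.** Let $\Phi_t$ have rows $\phi_k^\top$ for the (round, arm) pairs played up to round $t$. Let $\mathbf Y_t$ and $\boldsymbol\xi_t$ list their observations and noises, and put $Z_t=\lambda I+\Phi_t^\top\Phi_t$.

For each $v$, the process $\exp(\langle\Phi_tv,\boldsymbol\xi_t\rangle/\nu-\|\Phi_tv\|^2/2)$ is a supermartingale starting at 1. So is its average over $v\sim\mathcal N(0,I/\lambda)$, which equals
$$\det(Z_t/\lambda)^{-1/2}\exp\big(\|\Phi_t^\top\boldsymbol\xi_t\|_{Z_t^{-1}}^2/(2\nu^2)\big).$$
By Ville's maximal inequality, this stays below $1/p$ with probability at least $1-p$. Next, $\mathbb E\|\mathbf Y_T\|^2\le MT(1+\nu^2)\le2M^2T$. So Markov's inequality gives $\|\mathbf Y_T\|\le6n\le P/2$ with probability at least $1-p$. Fact 1 applies conditionally on the contexts, which are independent of $\theta_0$.

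Let $\mathcal E$ be the intersection of these three events for each network and the event of Assumption 2. Then $\mathbb P(\mathcal E^c)\le7p=1/(2T)$. We now work on $\mathcal E$.

By (a), $1\le\|\phi_i\|^2\le2L\le L^2$. Hence
$$\lambda I\preceq Z_t\preceq(\lambda+2MTL)I\preceq\lambda PI.\tag{9}$$
Also by (a), $\log\det(Z_t/\lambda)\le\log\det(I+G/\lambda)\le n\omega+2\log\det(I+H/\lambda)$. By (2), for all $t$,
$$\log\det(Z_t/\lambda)\le\Gamma,\qquad\|\Phi_t^\top\boldsymbol\xi_t\|_{Z_t^{-1}}\le\nu\sqrt\Gamma.\tag{10}$$

Fix a pair $i=(t,j)$ and drop the subscript $t-1$ from $\Phi,Z,\mathbf Y,\boldsymbol\xi$. Let $\hat w=Z^{-1}\Phi^\top\mathbf Y$ be the ridge estimate. By (9), its confidence width satisfies
$$\sigma_i:=\|\phi_i\|_{Z^{-1}}\ge(\lambda P)^{-1/2}.\tag{11}$$
This lower bound will absorb all the linearization errors.

**Step 2: Training tracks ridge regression.** Put $\rho=P/\sqrt\lambda\le P$. Comparing the ridge objective at $\hat w$ and at $0$ gives $\|\hat w\|\le\|\mathbf Y\|/\sqrt\lambda\le\rho/2$.

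In the variable $w$, training starts at $0$ and has step size $\eta m$. The gradient of the loss is $Z(w-\hat w)+e(w)$, where, summing over the played pairs,
$$e(w)=\sum_k\Big[\big(f_k(w)-\langle\phi_k,w\rangle\big)\nabla f_k(w)+\big(\langle\phi_k,w\rangle-Y_k\big)\big(\nabla f_k(w)-\phi_k\big)\Big].$$
For $\|w\|\le\rho$, (b) and (8) give $\|e(w)\|\le2n(L+1)P\omega\le P^2\omega\le\lambda P\omega\rho$. By (3) and (9), $\|I-\eta mZ\|\le\chi:=1-\eta m\lambda$. So a step from such a $w$ to $w'$ satisfies
$$\|w'-\hat w\|\le\chi\|w-\hat w\|+(1-\chi)P\omega\rho.$$
Since $P\omega\le1/2$, induction keeps every iterate within $\rho/2$ of $\hat w$, and hence in the ball $\|w\|\le\rho$. By (3), $\chi^J\le\omega$, so the final iterate $w_J$ is within $2P\omega\rho$ of $\hat w$. Thus, by (8) and (11),
$$|f_i(w_J)-\langle\phi_i,\hat w\rangle|\le(1+2LP)\omega\rho\le P^2\omega\rho=\frac1{P\sqrt\lambda}\le\sigma_i.\tag{12}$$

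**Step 3: Ridge regression is accurate.** Put $a=\Phi Z^{-1}\phi_i$. Let $v\in\mathbb R^n$ equal $a$ on the previously played pairs, $-1$ at $i$, and $0$ elsewhere. Then
$$\langle\phi_i,\hat w\rangle-\mathbf r_i=v^\top\mathbf r+\phi_i^\top Z^{-1}\Phi^\top\boldsymbol\xi.$$
By (10) and Cauchy–Schwarz, the noise term has absolute value at most $\nu\sqrt\Gamma\sigma_i$.

For the bias, note that $\sum_kv_k\phi_k=\Phi^\top a-\phi_i=-\lambda Z^{-1}\phi_i$. Consequently
$$v^\top Gv+\lambda\|a\|^2=\lambda\,\phi_i^\top Z^{-1}(\lambda I+\Phi^\top\Phi)Z^{-1}\phi_i=\lambda\sigma_i^2.$$
Assumption 2, (a) and (11) now give
$$(v^\top\mathbf r)^2\le\kappa^2v^\top Hv\le\kappa^2\big(v^\top Gv+\omega\|a\|^2+\omega\big)\le2\kappa^2\lambda\sigma_i^2.$$
Together with (12), this proves $|f_i(w_J)-\mathbf r_i|\le\beta\sigma_i$.

**Step 4: The bonus has the right size.** The algorithm's bonus is $\gamma\|\nabla f_i(w_J)\|_{\Sigma^{-1}}$, where $\Sigma=\lambda I+\widetilde\Phi^\top\widetilde\Phi$. The rows of $\widetilde\Phi$ are gradients at earlier trained weights, which lie in the ball by Step 2. So (b) gives $\|\widetilde\Phi-\Phi\|\le\sqrt n\,\omega\le1/4$.

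For any vector $h$, we have $\|h\|_\Sigma=\|(\sqrt\lambda h,\widetilde\Phi h)\|$ and $\|h\|\le\|h\|_Z$. The triangle inequality gives $\frac34\|h\|_Z\le\|h\|_\Sigma\le\frac54\|h\|_Z$. Passing to dual norms,
$$\tfrac45\|h\|_{Z^{-1}}\le\|h\|_{\Sigma^{-1}}\le\tfrac43\|h\|_{Z^{-1}}.$$
Also $\|\nabla f_i(w_J)-\phi_i\|_{Z^{-1}}\le\omega/\sqrt\lambda\le\sigma_i/4$ by (11). Hence the bonus lies in $[\gamma\sigma_i/2,\,2\gamma\sigma_i]$. Since $\gamma\ge2\beta$, Step 3 and clipping yield
$$0\le\widehat R_{t,j}-r(c(t),j)\le\min\{1,3\gamma\sigma_{(t,j)}\}.\tag{13}$$
The same bounds hold for $u(c(t),j)-\widehat U_{t,j}$, with the cost network's widths. This proves the first claim of the lemma.

**Step 5: Summation.** Put $s_t=\sum_{j\in S(t)}\sigma_{(t,j)}^2$ and $\bar s_t=\min\{1,s_t\}\le2\log(1+s_t)$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we have $\det Z_t\ge(1+s_t)\det Z_{t-1}$. So (10) gives $\sum_t\bar s_t\le2\Gamma$. By (13) and Cauchy–Schwarz,
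$$\hat r_t-r_t\le\min\{M,3\gamma\sqrt{Ms_t}\}\le3\gamma\sqrt{M\bar s_t}+M\bar s_t.$$
On $\mathcal E$, the sum over $t\le\tau$ is therefore at most $3\gamma\sqrt{2M\Gamma\tau}+2M\Gamma\le A\sqrt\tau+2M\Gamma$. Off $\mathcal E$ it is at most $MT$, which adds at most $M/2$ to the expectation. As $2M\Gamma+M/2\le A\sqrt M$, inequality (6) follows. ∎

## VI. Conclusion & Future Work

Both main theorems for Neural-PD follow from one pathwise comparison, Kingman's second-moment argument, and a contraction toward ridge regression. The same proof gives an earlier zero-violation time and allows a singular kernel matrix.

Like those two theorems, our results concern one constraint. We have not treated the multi-constraint corollaries of [1]. With several queues, the direction of the queue vector changes along the path, and it would be useful to find an equally short argument for that case.
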